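# Certifying Near-Minimum Bisections on the Dense Planted Partition Model

Claude

*Autonomous unpublished manuscript*

## Abstract

When the edge probabilities $p>r$ of the planted bisection model are close, the planted bisection is no longer a minimum one. We ask how nearly the minimum cut size can then be *certified*, that is, matched by a polynomial-time lower bound that is valid on every graph.

Fix $q=(p+r)/2\in(0,1)$ and let $n(p-r)^2=4cq(1-q)\ln n$ with $0<c<1$. For every $\epsilon>0$ we give a bound whose additive error is, with high probability, at most $n^{(3-c)/2+\epsilon}$, and at most $n^{3(1-c)/2+\epsilon}$ if $c>1/2$. Assuming the conjectured hardness of the noisy planted sparse vector problem, the first exponent is optimal for $c<1/2$ and the second for $c>1/2$. Under that assumption the best exponent therefore jumps from $5/4$ to $3/4$ at $c=1/2$.

Unconditionally, and for all $0<c<1$, the standard semidefinite relaxation has error at least $n^{(3-c)/2-\epsilon}$, while a bisection within $n^{3(1-c)/2+\epsilon}$ of the minimum can be found in polynomial time.

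## 1 Introduction

A bisection of a graph $G$ on an even number $n$ of nodes is a split of the nodes into two halves. We write $\mathrm{opt}(G)$ for the least number of edges cut by a bisection. In the planted bisection model, half of the nodes receive each of two colors. Edges appear independently, with probability $p$ within a color and $r<p$ between colors.

Condon and Karp [9] showed that a greedy method based on successive augmentation finds the minimum bisection when $p-r\ge n^{-1/2+\epsilon}$. In that range the minimum bisection is the planted one. We look just below it. Throughout, $q=(p+r)/2\in(0,1)$ and $c$ are constants, and
$$\Delta=p-r=2\sqrt{c\,q(1-q)\ln n/n}.$$
The planted bisection is optimal with high probability if $c>2$, and not if $c<2$ [16]. We take $0<c<1$.

In this range a heuristic may still return a very good bisection, and one would like a proof of its quality. Call a polynomial-time algorithm a *certifier* if on every graph it outputs a number that is at most $\mathrm{opt}(G)$. Say that it has *gap* $g(n)$ if on the planted model its output is at least $\mathrm{opt}(G)-g(n)$ with probability $1-o(1)$. What is the smallest possible gap?

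The table lists the exponents of $n$ that we obtain, each up to an arbitrarily small constant.

| | $0<c<1/2$ | $1/2<c<1$ |
|---|---|---|
| Excess cut size of our bisection, at most (Theorem 9) | $3(1-c)/2$ | $3(1-c)/2$ |
| Gap of our certifier, at most (Theorems 10, 12) | $(3-c)/2$ | $3(1-c)/2$ |
| Gap of any certifier, at least (Theorem 16, conditional) | $(3-c)/2$ | $3(1-c)/2$ |
| Gap of the semidefinite relaxation, at least (Theorem 17) | $(3-c)/2$ | $(3-c)/2$ |

The third row assumes that a noisy sparse vector planted in a random subspace is hard to detect (Hypothesis 13). The other rows need no assumption.

Here is an informal account of the exponents. Call a node *soft* if it has almost equally many neighbors on the two sides. About $a\approx n^{(1-c)/2}$ nodes have any given small difference, so moving the $s$ softest nodes costs about $s^2/a$. The edges among them repay at most about $s^{3/2}$. These amounts balance at $s=a^2$, where both equal $a^3$.

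A certifier must also rule out a second scenario, in which moving $s$ soft nodes tips over about $s$ ordinary nodes, each with a profit of about $\sqrt n$. This would pay for $s$ up to $a\sqrt n$, with total profit $an$. It does not happen in the random graph, but eigenvalues cannot show this. One must certify that an $s$-dimensional subspace of $\mathbb R^n$ has no vector concentrated on $s$ coordinates. That is feasible for $s\ll n^{3/4}$ and believed hard for $s\gg n^{3/4}$, and $a\sqrt n$ crosses $n^{3/4}$ at $c=1/2$.

Section 3 presents the algorithm and Section 4 analyzes it. Section 5 proves the lower bounds. Both parts use a version of successive augmentation that places the most decided nodes first.

## 2 Related Work

Boppana's eigenvalue method [4] certifies the minimum bisection when $c$ is a large constant, and Feige and Kilian [12] treat it as a semidefinite program. For logarithmic degrees, semidefinite programming succeeds down to the point where the planted bisection stops being optimal [14]. Coja-Oghlan [6] finds and certifies the optimum when $n(p-r)\ge C\sqrt{np\ln(np)}$, and its value for bounded degrees is computed in [7]. For sparse graphs these last two results cover cases where the planted bisection is not optimal. For dense graphs the condition again asks for large $c$.

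On graphs and matrices with nothing planted, Bandeira, Kunisky and Wein [2] and Bandeira et al. [1] prove conditional hardness of certification by hiding a good solution in an instance that looks random. We follow this strategy. Their results concern the leading constant in the advantage of the best solution over a random one. Here that constant is easy to certify, and the obstruction lies in a lower-order term.

Diakonikolas, Hopkins, Pensia and Tiegel [10] give sum-of-squares certificates for sparse singular values of Gaussian matrices, in essentially the range we need. Lemmas 3 and 11 give an explicit certificate of this kind for non-centered entries. They use the index-crossing device from the refutation of random formulas [8]. Phase 1 of our algorithm is the projected power method [20]. The holding out of blocks in Phase 3 follows [9, 16]. Greedy bisection that places the most decided nodes first is a known heuristic [3].

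## 3 Algorithm

We regard a bisection as a vector $z\in\{\pm1\}^n$ with sum zero. The *top half* of a real vector is a bisection having the largest inner product with it. For a set $S$ of nodes, $z_S$ agrees with $z$ on $S$ and is zero elsewhere. Norms are Euclidean or spectral.

Let $A$ be the adjacency matrix, let $B=A-q\mathbf 1\mathbf 1^T+pI$, and write $B_S$ for a principal submatrix. Put
$$a=\frac{n^{(1-c)/2}}{\sqrt{8\pi q(1-q)}}.$$
Given a bisection $z$ and a number $\mu$, the *margin* of node $i$ is $D_i=z_i((Bz)_i-\mu)$. On bisections, $\mathrm{cut}(x)+x^TBx/4$ is constant. So if the bisection $x$ differs from $z$ on the set $S$, then
$$\mathrm{cut}(x)-\mathrm{cut}(z)=\sum_{i\in S}D_i-z_S^TBz_S.\tag{1}$$

For a matrix $Z$ with $s$ columns, define a matrix $\mathcal K(Z)$, indexed by (row, column) pairs, by
$$\mathcal K_{(i,u),(i',u')}=Z_{iu'}Z_{i'u}\sum_{v\ne u,u'}Z_{iv}Z_{i'v}\qquad(i\ne i',\ u\ne u'),$$
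with all other entries zero. Let $\Lambda_Z(t)=s+3t+\sqrt{t\|\mathcal K(Z)\|}$.

**Algorithm 1**

**Input:** a graph on node set $V$, the parameters $p,r$, and a constant $0<\epsilon<1/2$.

**Phase 1:** Let $z$ be the top half of a leading eigenvector of $B$. Then, $3\lceil\log_2n\rceil$ times, replace $z$ by the top half of $Bz$. Carry out the remaining phases for each integer $\mu\in[-n,n]$.

**Phase 2:** Let $\theta=\|B-\frac\Delta2zz^T\|$. For $0\le t\le n/2$, let $\Phi(t)$ be the sum of the $t$ smallest margins, minus $\theta t+\Delta t^2/2$. Record the bound $\mathrm{cut}(z)+\min_t\Phi(t)$. Let $t_0$ be the largest $t$ with $\Phi(t)\le0$.

**Phase 3:** Split $V$, by index, into $\lceil\ln n\rceil$ blocks $V_b$ of nearly equal size. For each ordered pair $(b,b')$, including $b=b'$, let $\chi$ be a leading unit eigenvector of $B_{V\setminus(V_b\cup V_{b'})}$, extended by zeros. Set
$$C_{bb'}=\{i\in V_b:\ |(B\chi)_i|\le\ln^{1/4}n\}.$$
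Let $Z_{bb'}$ be the submatrix of $B$ with columns $C_{bb'}$ and rows $V_{b'}\setminus C_{bb'}$. Let $T=\bigcup_b\bigcap_{b'}C_{bb'}$ and $T^+=\bigcup_{b,b'}C_{bb'}$.

**Phase 4:** Let $d_0=an^{\epsilon/3}$ and $d_i=\max(D_i,d_0)$. Let $\delta(t)$ and $\delta'(t)$ be the sums of the $t$ smallest $d_i$ in $T$ and in $V\setminus T^+$, respectively. Test whether

* (a) $B_{T^+}\preceq\frac13\mathrm{diag}(d_i:i\in T^+)$;
* (b) $d_i\ge6(\theta+\Delta t_0)$ for all $i\notin T$;
* (c) $6\sum_{b,b'}\sqrt{tt'\Lambda_{Z_{bb'}}(t')}\le\delta(t)+\delta'(t')$ for all $t,t'\le t_0$ for which the right side is defined.

If all three hold, record the bound $\mathrm{cut}(z)-\sum_{i\in V}(d_i-D_i)$.

**Output:** $z$ and the largest recorded bound.

The running time is polynomial. We ignore numerical rounding, since the estimates below have room for it.

## 4 Analysis

"With high probability" means with probability $1-o(1)$. We write $X\lesssim Y$ for $X\le n^{o(1)}Y$, and $X\approx Y$ if this holds in both directions. Hamming distance is denoted by $\mathrm{dist}$. Let $\sigma$ be the planted bisection, and put
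$$h=A\sigma,\qquad M=n\Delta/2,\qquad\kappa=a\sqrt n.$$
Then $B=\frac\Delta2\sigma\sigma^T+W$, where $W=A-EA$, and $B\sigma=h+p\sigma$.

We first show that the recorded bounds are always valid. We then construct a reference bisection $\tau$ whose margins we can control, and show that Phase 1 ends close to $\tau$. The later phases are analyzed from this. Two standard estimates are used throughout.

**Lemma 1** *(i) With high probability, $\|W\|=O(\sqrt n)$ and $\|B_S\|=O(\sqrt{|S|\ln n})$ for all $S$.*

*(ii) For a fixed set of $m\le n/\ln n$ nodes, with probability $1-O(1/m)$ all its subsets satisfy $\|B_S\|=O((|S|m)^{1/4})$.*

**Proof** If $|S|=t$, then $\mathrm{Prob}[\|W_S\|>C(\sqrt t+x)]\le4e^{-x^2}$ for an absolute constant $C$ [19, Section 4.4]. Take $x^2=3t\ln(em/t)$ and a union bound over the subsets of an $m$-set. This gives $\|W_S\|=O(\sqrt{t\ln(em/t)})$. The rank-one part of $B_S$ has norm $\Delta t/2$. □

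Suppose $X$ is a sum of indicators determined by the edges, and no node pair affects more than two of them. Finner's inequality [13] gives $Ee^{tX}\le\exp(\frac12(e^{2t}-1)EX)$ for all real $t$. Hence, with probability $1-n^{-5}$,
$$|X-EX|=O(\sqrt{EX\ln n}+\ln n).\tag{2}$$

**Lemma 2** *With high probability:*

*(i) Each integer $x=O(\sqrt n)$ is the value of $h_i$ at $\approx a$ nodes of each color, and at $(1+o(1))a$ nodes of each color if $|x|\le\sqrt n/\ln n$.*

*(ii) For fixed $0\le\eta<1$, the number of nodes with $\sigma_ih_i\le(\eta+o(1))M$ is $\approx n^{1-(1-\eta)^2c/2}$.*

*(iii) $\max|h_i|=O(M)$, and the number of nodes with $h_i>0$ differs from $n/2$ by $\lesssim\sqrt\kappa$.*

**Proof** Each $\sigma_ih_i$ is a difference of two independent binomials, with the same law for every $i$. Let $\nu^2=nq(1-q)$. Stirling's formula gives
$$\mathrm{Prob}[\sigma_ih_i=x]=(1+o(1))\frac{e^{-(x-M)^2/2\nu^2}}{\nu\sqrt{2\pi}}\qquad(|x-M|\le\sqrt n\ln n),$$
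and Hoeffding's inequality bounds the tails. Now use $M^2=c\nu^2\ln n$, and apply (2) to each color and each interval of values. □

### 4.1 Validity of the bounds

**Lemma 3** *If $Z$ has entries in $[-1,1]$, then any $t$ of its rows form a matrix of squared norm at most $\Lambda_Z(t)$.*

**Proof** Let $Y$ be this matrix and $S$ its row set. Let $y$ be a unit vector with $Y^TYy=\lambda y$, where $\lambda=\|Y\|^2$. Then
$$\lambda^2=\sum_{i,i'\in S}\ \sum_{u,u',v}Z_{iv}Z_{i'v}Z_{iu'}Z_{i'u}\,y_uy_{u'}.$$
The terms with $i=i'$ sum to at most $s\lambda$. Among the terms with $i\ne i'$, those with $u,u',v$ distinct give the quadratic form of $\mathcal K(Z)$ at $\mathbf 1_S\otimes y$, which is at most $t\|\mathcal K(Z)\|$. We treat the rest by inclusion and exclusion.

For fixed $i$, the terms with $v=u'$ give $\sum_{i'\ne i}(Yy)_{i'}(Yy')_{i'}\le\lambda$, where $y'_v=Z_{iv}^2y_v$. So they total at most $t\lambda$, and by symmetry so do the terms with $v=u$. The terms with $u=u'$ total at most $\sum_uy_u^2\|Y^TY\mathbf e_u\|^2\le t\lambda$. The terms with $u=u'=v$ are nonnegative and are subtracted twice.

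Thus $\lambda^2\le(s+3t)\lambda+t\|\mathcal K(Z)\|$, which gives the claim. □

**Theorem 4** *On every graph, every bound recorded by Algorithm 1 is at most $\mathrm{opt}(G)$.*

**Proof** Some minimum bisection differs from $z$ on a set $S$ with $|S|\le n/2$. We have $\|B_S\|\le\theta+\Delta|S|/2$, so (1) gives
$$0\ge\mathrm{opt}(G)-\mathrm{cut}(z)\ge\Phi(|S|).$$
This justifies Phase 2 and shows that $|S|\le t_0$.

Write $z_S=y_1+y_2+y_3$, with parts supported on $T$, $T^+\setminus T$ and $V\setminus T^+$. Then
$$z_S^TBz_S=(y_1+y_2)^TB(y_1+y_2)+y_3^TB(2y_2+y_3)+2y_3^TBy_1.$$
Each term is at most $\frac13\sum_Sd_i$. For the first this follows from (a), for the second from (b), and for the third from (c) and Lemma 3 applied to each pair of blocks. By (1), $\mathrm{opt}(G)-\mathrm{cut}(z)\ge-\sum_S(d_i-D_i)$, and all $d_i-D_i$ are nonnegative. □

### 4.2 A reference bisection

The following procedure uses $\sigma$ and is not part of Algorithm 1. Let
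$$U=\{i:\sigma_ih_i\le2\sqrt n\},\qquad U_0=\{i\in U:\sigma_i(B\sigma_{V\setminus U})_i\le\sqrt n\}.$$
Place each node outside $U_0$ on its planted side, and let $m_0=|U_0|$.

Fix a large constant $C_0$. For $1\le j\le J$, let
$$m_j=2^{J-j}\cdot4\lceil C_0a^2\rceil,\qquad w_j=m_j/(2a),$$
where $J=\Theta(\ln n)$ is the largest integer for which $w_1\le n^{1/2-c/10}$. Let $m_{J+1}=0$. Note that $w_1$ exceeds both $a$ and $\sqrt\kappa$ by a power of $n$.

At the start of round $j=0,\dots,J$, the unplaced nodes form a set $U_j$ of size $m_j$. The placement so far is a vector $\tau^j$ that vanishes on $U_j$. Rank $U_j$ by the *scores* $f^j=B\tau^j$, breaking ties by index. Put the highest nodes on side $+$ and the lowest on side $-$, until each side has $(n-m_{j+1})/2$ nodes. Let $F_j=U_j\setminus U_{j+1}$.

The result is $\tau=\tau^{J+1}$. If round 0 cannot be carried out, set $\tau=\sigma$. For $j\ge1$, the score of an unplaced node is its number of neighbors on side $+$ less its number on side $-$, as in [9].

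**Claim 5** *With high probability, all entries of $B\sigma_U$ and $B\sigma_{U_0}$, and all entries of $B\tau_{U_0}$ outside $U_0$, have absolute value $\lesssim\sqrt\kappa$.*

**Proof** Fix two nodes $i,i'$ of one color, and one of the classes $V\setminus U$, $U\setminus U_0$, $U_0$. Run the procedure with both nodes forced into that class.

Exchanging $A_{iu}$ with $A_{i'u}$, for any set of other nodes $u$, preserves the distribution of the graph. In the forced run it also preserves $U$ and $U_0$, and it preserves $\tau$ unless the class is $U_0$. This is because the tests made at $u$ see only $A_{iu}+A_{i'u}$.

Let $y$ be one of $\sigma_U,\sigma_{U_0},\tau_{U_0}$ that is preserved. Given the graph up to these exchanges, $(By)_i-(By)_{i'}$ is a sum of at most $|U|$ independent random signs. It is therefore $O(\sqrt{|U|\ln n})$ with probability $1-n^{-3}$. The true run agrees with the forced run whenever $i,i'$ really lie in the class. So with high probability the bound holds for all such pairs in the true run, where $|U|\approx\kappa$.

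Let $Q$ be the set of nodes of one color in one class. If $|Q|\gtrsim\kappa$, the average of $By$ over $Q$ has absolute value at most $\|B_{Q\cup U}\|\sqrt{|U|/|Q|}\lesssim\sqrt\kappa$. The claim then follows on $Q$.

For $y=\sigma_U$, the same argument works with just the classes $U$ and $V\setminus U$, which are large enough by Lemma 2. It follows that $U_0$ contains every node with $\sigma_ih_i\le\sqrt n/2$ and none with $\sigma_ih_i>3\sqrt n/2$. Hence all three classes are large enough. □

**Claim 6** *Condition on $U_0$ and on all node pairs not inside $U_0$. With high probability, the conditional law of the edges inside $U_0$ is within $o(1)$, in total variation, of their original product law.*

**Proof** Fix a set $X$. The event $U_0=X$ is the intersection of two events. The first is that $U_0=X$ when $X$ is forced into $U$, and this does not depend on pairs inside $X$. The second is that $X\subseteq U$. So the conditional law is the product law conditioned on $X\subseteq U$.

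By Claim 5, with high probability the exposed data satisfy $|X|\lesssim\kappa$ and $\sigma_i(B\sigma_{V\setminus X})_i\le3\sqrt n/2$ for all $i\in X$. Hoeffding's inequality then shows that $X\subseteq U$ has probability $1-o(1)$ under the product law. □

We may therefore analyze the rounds under the product law. When $U_j$ and the placement of $F_j$ are decided, no pair inside $U_j$ has been examined. In particular, Lemma 1(ii) applies to every $U_j$.

For $1\le j\le J$, let $I_j$ be the smallest interval containing the scores $f^{j-1}_i$, $i\in U_j$. The *core* of an interval is its middle nine tenths.

**Claim 7** *With high probability round 0 can be carried out, the endpoints of $I_1$ are $\pm(\frac12+o(1))w_1$, and the following hold for $1\le j\le J$.*

*(i) $I_j$ has length $(1\pm0.01)w_j$. Each integer in its core is the score $f^j_i$ of $(1\pm0.001)a$ nodes of each color in $U_j$.*

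*(ii) In round $j$, the top and bottom quarters of $U_j$ each contain at least $0.13m_j$ nodes with scores in $I_j$, and at least $0.06m_j$ nodes of each color. The scores of the middle half lie in $I_j$, at distance at least $w_j/10$ from its ends.*

**Proof** By Claim 5, $|f_i^0-h_i|\lesssim\sqrt\kappa$, and nodes outside $U_0$ have $\sigma_ih_i>\sqrt n/2$. Suppose we put on side $+$ all nodes of $U_0$ with score above $x$, where $|x|\le w_1$. By Lemma 2, that side would have $n/2-2ax+o(m_1)$ nodes. This shows that round 0 is possible, and it locates $I_1$.

We next prove (i) for $j=1$. Condition on the pairs not inside $U_0$, and let $s^2=q(1-q)m_0$. For $i\in U_1$, both $h_i$ and $f_i^1$ are integer translates of sums of independent Bernoulli variables. Both have mean $f^0_i+O(\Delta m_0)$ and variance $(1\pm n^{-\Omega(1)})s^2$. Also $\Delta m_0\le n^{-\Omega(1)}s$.

By the local limit theorem [17, Chapter VII], the point probabilities of such a sum are within $O(s^{-2})$ of the corresponding normal density. Thus
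$$|\mathrm{Prob}[h_i=x]-\mathrm{Prob}[f_i^1=x]|\le n^{-\Omega(1)}/s.$$
Take $x$ in the core of $I_1$. Nodes of $U_0$ with $|f^0_i-x|>s\ln n$ contribute negligibly to either count. The others lie in $U_1$ and number $\lesssim as$. So, for each color, the expected numbers of nodes with $h_i=x$ and with $f^1_i=x$ differ by $o(a)$. Both counts obey (2), and the first is $(1+o(1))a$ by Lemma 2. Hence so is the second.

Part (i) implies (ii). Indeed, the core holds the scores of at least $0.89m_j$ nodes, so each outer quarter has at least $0.14m_j$ nodes there. These occupy at least $0.139w_j$ integer values. For $j<J$ it also follows that $I_{j+1}$ lies in the core of $I_j$ and has the stated length.

It remains to pass the counts from $j$ to $j+1$. The increments $f_i^{j+1}-f_i^j$, $i\in U_{j+1}$, are independent, identically distributed within each color, and have second moment $O(m_j)$. An increment exceeds $0.04w_{j+1}$ in absolute value with probability $O(m_j/w_j^2)=O(2^{j-J}/C_0)$. By convolution and (2), the relative error of the counts in the core grows by at most $O(2^{j-J}/C_0)+a^{-1/3}$. For large $C_0$ the total error stays below $0.001$. □

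Let $\mu^*$ be an integer median of the scores of $U_J$ in round $J$. Let $D_i^*$ be the margins of $(\tau,\mu^*)$. Give node $i$ the weight $\omega_i=w_j$ if $i\in F_j$ with $j\ge1$, and $\omega_i=w_1$ otherwise. Put
$$\omega(S)=\sum_{i\in S}\omega_i,\qquad\Gamma=\sum_i(\omega_i/40-D_i^*)_+ .$$
Then $\sum_SD_i^*\ge\omega(S)/40-\Gamma$ for every $S$.

**Lemma 8** *The ratio $\Gamma/a^3$ is bounded in probability. Moreover, with high probability:*

*(i) $\big|D_i^*-|h_i|\big|\le3w_1$ for all $i$.*

*(ii) For $1\le j\le J$, at least $m_j/10$ nodes of $F_j$ on each side have $D_i^*\le3w_j$.*

*(iii) Every set $S$ of size $t\le n^{1-c/3}$ satisfies*
$$\omega(S)\ge\min\{t^2/(8a),\,tw_1/2\}\quad\text{and}\quad|\tau_S^TB\tau_S|\le\omega(S)/100+O(a^3).$$

**Proof** For $i\in F_j$, write $(B\tau)_i=f_i^j+\psi_i$, where $\psi_i=(B\tau_{U_j})_i$. Let $\bar\psi_i$ be the average of $\psi$ over the set $Q$ of nodes of $F_j$ with the color and side of $i$.

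Condition on the pairs not inside $U_j$. For $i'\in Q$, exchanging $A_{iu}$ and $A_{i'u}$ at other nodes $u\in U_j$ does not change $\tau$. As in Claim 5, $\psi_i-\psi_{i'}$ is conditionally a sum of at most $m_j$ random signs. Averaging over $i'$ and using convexity, we get
$$E\,e^{x(\psi_i-\bar\psi_i)}\le e^{x^2m_j/2}\quad\text{for all real }x.\tag{3}$$
Also $|\bar\psi_i|\le\|B_{U_j}\|\sqrt{m_j/|Q|}$. For $j\ge1$, this is $O(\sqrt{m_j})$ by Claim 7, and so at most $w_j/100$ for large $C_0$. For $j=0$ it is $\lesssim\sqrt\kappa$, since $|Q|\approx\kappa$ by Lemma 2.

*Part (i).* Every $|\psi_i|$ is thus $\lesssim\sqrt\kappa$, and by Hoeffding's inequality so is every score increment. With Claim 5, this gives $|(B\tau)_i-h_i|=o(w_1)$ for all $i$. Also $|\mu^*|\le w_1/2$, and $\tau_i$ is the sign of $h_i$ whenever $|h_i|>w_1$. Part (i) follows.

*Part (ii).* We have $\sum_{F_j}\psi_i^2=O(m_j^2)$. So only $O(a^2)\le0.01m_j$ nodes of $F_j$ have $|\psi_i|>w_j$. Now use Claim 7(ii) and $\mu^*\in I_j$.

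*The bound on $\Gamma$.* By Claim 7(ii), a node $i\in F_j$ has $\tau_i(f^j_i-\mu^*)\ge w_{j+1}/10$ if $j<J$, and $\tau_i(f^j_i-\mu^*)\ge0$ if $j=J$. Hence $F_0$ contributes nothing to $\Gamma$. By (i), neither does $V\setminus U_0$. Therefore
$$\Gamma\le2m_Jw_J+\sum_{j\ge1}\sum_{i\in F_j}\big(|\psi_i-\bar\psi_i|-w_j/100\big)_+.$$
The first term is $O(a^3)$. By (3), the double sum has expectation $\sum_jO(m_j^{3/2})e^{-\Omega(m_j/a^2)}=O(a^3)$.

*Part (iii).* For $w\le w_1$, at most $2aw$ nodes have weight below $w$. Taking $w=\min\{t/(4a),w_1\}$ gives the first inequality.

For the second, group the terms of the quadratic form by the earlier placed of their two nodes. Let $t_j=|S\cap F_j|$. By Lemma 1(ii), the group of $F_j$, $j\ge1$, has absolute value at most
$$2\|B_{S\cap U_j}\|\sqrt{t_jt}=O\big(t_j^{1/2}t^{3/4}m_j^{1/4}\big)\le t_jw_j/200+O\big(t^{3/2}\sqrt{m_j}/w_j\big).$$
Here $\sum_j\sqrt{m_j}/w_j=O(1)$. We treat $V\setminus U_1$ as a single group in the same way, using Lemma 1(i). The total is at most
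$$\omega(S)/200+O(t^{3/2})+O(t^2\ln n/w_1).$$
Both error terms are $o(tw_1)$, and the last is also $o(t^2/a)$. The middle term is at most $t^2/(3200a)+O(a^3)$. The first inequality now completes the proof. □

### 4.3 Phase 1

**Theorem 9** *Let $0<c<1$. With high probability, $\mathrm{opt}(G)\ge\mathrm{cut}(\tau)-\Gamma-O(a^3)$, the last two iterates of Phase 1 are within distance $O(a^2\ln n)$ of $\tau$ (after a common change of sign), and*
$$\mathrm{cut}(z)-\mathrm{opt}(G)\le n^{3(1-c)/2+o(1)}.$$

**Proof** Suppose that $x,x'$ are bisections, that $s=\mathrm{dist}(x',\sigma)\le n/50$, and that for some $\mu$ we have $x_i((Bx')_i-\mu)\ge-1$ for all $i$. We claim that
$$\mathrm{dist}(x,\sigma)\le s/4+n^{1-2c/5}.\tag{4}$$
For one of the colors, chosen according to the sign of $\mu$, every misplaced node has $\sigma_i(Bx')_i\le1$. The other color has equally many misplaced nodes. Now
$$\sigma_i(Bx')_i=\sigma_ih_i+p-\Delta s+\sigma_i(W(x'-\sigma))_i,$$
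and $\Delta s\le0.04M$. So such a node has $\sigma_ih_i\le0.08M$ or $|(W(x'-\sigma))_i|\ge0.02M$. By Lemmas 1 and 2, there are $o(n^{1-2c/5})$ nodes of the first kind and $O(s/\ln n)$ of the second. This proves (4).

Let $x$ be a minimum bisection with $\langle x,\sigma\rangle\ge0$. From $x^TBx\ge\sigma^TB\sigma$ and $\|W\|=o(M)$ we get $\mathrm{dist}(x,\sigma)=o(n)$. No swap improves $x$, so (1) gives $(Bx)_i\ge(Bx)_u-2$ whenever $x_i=1$ and $x_u=-1$. Thus (4) applies with $x'=x$. Since $\mathrm{dist}(\tau,\sigma)\lesssim\kappa$, it follows that $\mathrm{dist}(x,\tau)\le n^{1-c/3}$. Now (1) and Lemma 8(iii) give the bound on $\mathrm{opt}(G)$.

By the Davis–Kahan theorem [19, Section 4.5], the leading unit eigenvector of $B$ is within $O(1/\sqrt{\ln n})$ of $\pm\sigma/\sqrt n$. So, up to sign, the first iterate is within $O(n/\ln n)$ of $\sigma$. By (4), all iterates after the first $\lceil\log_2n\rceil$ are within $n^{1-c/3}$ of $\tau$.

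Consider two consecutive such iterates. Let the earlier differ from $\tau$ on $S'$ and the later on $S$, with sizes $s$ and $t$. The top-half rule gives $\tau_S^TB(\tau-2\tau_{S'})\le0$. Therefore
$$\omega(S)/40-\Gamma\le\sum_SD_i^*\le2\tau_S^TB\tau_{S'}=O\big(\sqrt{st(s+t)\ln n}\big).\tag{5}$$
With high probability $\Gamma\le a^3\ln n$. If $t\ge s/2$, then (5) and Lemma 8(iii) force $t=O(a^2\ln n)$. So the distance halves until it is $O(a^2\ln n)$, and it then stays of that order.

For the last iterate, (5) gives $\sum_SD_i^*\lesssim a^3$. By (1) and Lemma 1, $\mathrm{cut}(z)-\mathrm{cut}(\tau)\lesssim a^3$. □

From now on we consider the pass of the algorithm with $\mu=\mu^*$.

### 4.4 Phase 2

**Theorem 10** *Let $0<c<1$. With high probability, $\theta=O(\sqrt n)$, $t_0\lesssim\kappa$, and Phase 2 records a bound of at least $\mathrm{opt}(G)-n^{(3-c)/2+o(1)}$.*

**Proof** We have $\theta\le\|W\|+2\Delta\sqrt{n\,\mathrm{dist}(z,\sigma)}=O(\sqrt n)$.

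Since $\|B(z-\tau)\|^2\lesssim na^2$, all but $\lesssim a^2$ nodes have $D_i\ge|h_i|-2\sqrt n$. Thus $\lesssim\kappa$ margins are negative. Every margin satisfies $|D_i|\le O(M)+|(B(z-\tau))_i|$. By the Cauchy–Schwarz inequality, the negative ones have total absolute value $\lesssim\kappa\sqrt n$.

Fix a small $\eta>0$. At most $s_\eta\approx n^{1-(1-3\eta)^2c/2}$ margins are below $3\eta M$. So for $t\le\eta n$,
$$\Phi(t)\ge\eta Mt-3\eta Ms_\eta-n^{o(1)}\kappa\sqrt n.$$
Only $o(n)$ margins are below $0.9M$, so $\Phi(t)\ge(0.4-o(1))Mt$ for $\eta n<t\le n/2$. As $\eta$ is arbitrary, $t_0\lesssim\kappa$. Hence $-\min\Phi\lesssim\kappa\sqrt n=an$. Finally, $\mathrm{cut}(z)\ge\mathrm{opt}(G)$. □

### 4.5 Phases 3 and 4

We use the matrix Bernstein inequality [18] in the following form. Let $X_v$ be independent matrices of dimensions at most $n^2$ and norm at most $R$. If $\sum EX_vX_v^T$ and $\sum EX_v^TX_v$ both have norm at most $\Sigma$, then
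$$E\Big\|\sum_v(X_v-EX_v)\Big\|=O\big(\sqrt{\Sigma\ln n}+R\ln n\big).$$

**Lemma 11** *Let $Z$ have at most $n$ rows, $s\le n$ columns, and independent entries in $[-1,1]$ with means in $[-\Delta,\Delta]$. Then $E\|\mathcal K(Z)\|\lesssim s\sqrt n+n$.*

**Proof** Assign the rows independently and uniformly to two classes $R_1,R_2$, and the columns to three classes $C_1,C_2,C_3$. Form $\mathcal K'$ by keeping only the terms with
$$i\in R_1,\quad i'\in R_2,\quad u\in C_1,\quad u'\in C_2,\quad v\in C_3.$$
The average of $\mathcal K'$ over the assignments is $\mathcal K(Z)/108$. So it suffices to bound $E\|\mathcal K'\|$ for a fixed assignment.

Condition on the columns in $C_1\cup C_2$, and let $\zeta$ be the norm of the matrix they form. The bound used in Lemma 1 gives $E\zeta^2\lesssim n$. The matrix $P_{(i,u),(i',u')}=Z_{iu'}Z_{i'u}$ is a Kronecker product with its columns permuted, so $\|P\|\le\zeta^2$. The diagonal block of $PP^T$ belonging to a row $i$ has norm at most $s\zeta^2$.

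Now $\mathcal K'=\sum_{v\in C_3}X_v$ with $X_v=L_vPL_v'$. Here $L_v$ and $L'_v$ are independent diagonal matrices, with entry $Z_{iv}$ at $(i,u)$ and entry $Z_{i'v}$ at $(i',u')$. The $X_v$ are independent, with $\|X_v\|\le\zeta^2$ and $\|EX_v\|\le\Delta^2\zeta^2$.

Moreover $EX_vX_v^T\preceq E[L_vPP^TL_v]$. The right side equals $(EL_v)PP^T(EL_v)$ plus the diagonal blocks of $PP^T$, each multiplied by a variance. Its norm is therefore at most $\Delta^2\zeta^4+s\zeta^2$. The same bound holds for $EX_v^TX_v$. Apply the Bernstein inequality, use $\Delta\approx n^{-1/2}$, and average over $\zeta$. □

**Theorem 12** *Let $1/2<c<1$. With high probability, Algorithm 1 outputs a bound of at least $\mathrm{cut}(z)-n^{3(1-c)/2+\epsilon}$.*

**Proof** In Phase 3, the Davis–Kahan theorem gives $\|\sqrt n\chi-\sigma\|^2=O(n/\ln n)$, for a suitable sign of $\chi$. Row $i\in V_b$ of $B$ is independent of $\chi$. By Hoeffding's inequality, $\sqrt n(B\chi)_i=h_i+O(\sqrt n)$ for all such $i$. Hence $|T^+|\lesssim\kappa$, and every $i\notin T$ has $|h_i|\ge\frac12\sqrt n\ln^{1/4}n$.

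The set $C_{bb'}$ does not depend on pairs inside $V_b\cup V_{b'}$. So Lemma 11 and Markov's inequality give $\|\mathcal K(Z_{bb'})\|\lesssim an$ for all $b,b'$.

We next show that
$$|\{i:D_i\le w\}|\lesssim aw\qquad(d_0\le w\le\sqrt n).\tag{6}$$
Only $\lesssim a^2$ nodes have $z_i\ne\tau_i$. By Lemma 1(i), only $\lesssim a^2$ nodes have $|(B(z-\tau))_i|>d_0$. Any other node counted in (6) has $D_i^*\le2w$. If $160w\le w_1$, such a node has weight below $160w$ or contributes at least $2w$ to $\Gamma$, so there are $O(aw)$ of them. If $160w>w_1$, use Lemmas 8(i) and 2(i). Within $T^+$, the bound (6) also holds for $w>\sqrt n$.

*Test (a).* Divide $T^+$ into $O(\ln n)$ classes, on each of which $w\le d_i<2w$ for some $w\ge d_0$. Consider the matrix with entries $B_{iu}/\sqrt{d_id_u}$. By (6) and Lemma 1(i), its block for classes $w\le w'$ has norm
$$\lesssim\sqrt{aw'}/\sqrt{ww'}\le n^{-\epsilon/6}.$$
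So the whole matrix has norm $o(1)$.

*Test (b).* Since $c>1/2$, the last two iterates are within $o(\sqrt n)$ of $\tau$. Their products with $B$ are therefore within $o(\sqrt n)$ of $B\tau$ in every entry. Let $i\notin T$, so that $D_i^*/\sqrt n\to\infty$.

If $z_i\ne\tau_i$, then some node $u$ on the other side of $\tau$ has $z_u\ne\tau_u$. The top-half rule then gives $D_i^*+D_u^*\le o(\sqrt n)$, which contradicts $D_u^*\ge-3w_1$. Hence $z_i=\tau_i$ and $D_i/\sqrt n\to\infty$, whereas $\theta+\Delta t_0=O(\sqrt n)$.

*Test (c).* We have $\delta(t)\ge d_0t$ and $\delta'(t')\ge t'\sqrt n$. By (6), $\delta(t)\gtrsim t^2/a$. Also $\Lambda_{Z_{bb'}}(t')\lesssim\kappa+\sqrt{t'an}$. So the left side of the test is
$$\lesssim\sqrt{tt'\kappa}+t^{1/2}t'^{3/4}(an)^{1/4}\lesssim n^{-\epsilon/6}\sqrt{\delta(t)\delta'(t')}+(a^4/n)^{1/8}\delta(t)^{1/4}\delta'(t')^{3/4}.$$
Since $a^4/n=\Theta(n^{1-2c})$ and $c>1/2$, the test is passed.

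*The recorded bound.* Let $S=\{i:z_i\ne\tau_i\}$ and $Q=\{i:D_i<d_0\}$. Then $|Q|\lesssim ad_0$, and
$$\sum_i(d_i-D_i)\le|Q|d_0+\sum_Q|(B(z-\tau))_i|+\sum_i(-D_i^*)_++\sum_S(D_i^*)_+.$$
The second term is $\lesssim a^2d_0$ by Lemma 1(i). The last two total at most $2\Gamma+\sum_SD_i^*\lesssim a^3$. The whole is $\lesssim ad_0^2=a^3n^{2\epsilon/3}$. □

## 5 Lower Bounds

### 5.1 Motivation

We now rewire a planted graph so that it has a much better bisection, while still appearing to come from the model. The new edges are supplied by an instance of the following problem.

In the *noisy planted sparse vector problem* with parameters $(k,N,\rho)$, we receive $N$ vectors in $\mathbb R^k$. In the null case they are independent standard Gaussians. In the planted case there is a hidden uniformly random unit vector $\phi$. Given $\phi$, the samples are independent copies of
$$\xi\phi+(I-\phi\phi^T)g,\qquad\xi=(\xi_0+\xi_1)/\sqrt2.$$
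Here $g$ and $\xi_1$ are standard Gaussians, $\xi_0$ equals each of $\pm\rho^{-1/2}$ with probability $\rho/2$ and is zero otherwise, and all three are independent.

**Hypothesis 13** *Let $\eta>0$ be fixed. Let $N(k)$ and $\rho(k)$ be computable in time polynomial in $k$, with $k\le N\le(\rho k)^{2-\eta}$. Then no randomized polynomial-time algorithm distinguishes the two cases with error probability $o(1)$.*

The threshold $N\approx(\rho k)^2$ is supported by lower bounds for low-degree polynomials [15] and statistical queries [11]. These hold even for the noiseless problem, in which $\xi=\xi_0$. Our version arises from that one by adding independent Gaussian vectors and rescaling. Some noise is necessary, since lattice reduction solves the noiseless problem [5].

### 5.2 Reduction

Sample $(\sigma,G)$ and run the procedure of Section 4.2. Its *record* consists of the vectors $\sigma,\sigma_{V\setminus U},\tau^0,\dots,\tau^{J+1}$ and their products with $B$. Two nodes are *twins* if they agree in each of $\sigma,\sigma_{V\setminus U},\tau^0,\dots,\tau^{J+1}$. In particular, two nodes of one color are twins if both lie outside $U$, or if they were placed on the same side in the same round.

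Using only the record, we choose disjoint ordered pairs of twins on side $+$. Of these, $k$ are *column pairs*, and the rest are *row pairs*, arranged in groups. We also choose $4k$ *spare* nodes on side $-$. There are two designs.

**Design I.** Fix $0<\epsilon<c/10$ and let $w=n^{1/2-\epsilon}$. Let $n$ be the least even number with $aw\ge4k$. Take the column pairs from the nodes with $w_1<h_i\le w$, and the spare nodes from those with $-w\le h_i<-w_1$. Take one group of $\lfloor n/5\rfloor$ row pairs from outside $U$.

**Design II.** Let $n$ be the least even number with $m_J\ge100k$, and let $L=\lceil\ln\ln k\rceil$. Use only nodes with $D_i^*\le3\omega_i$. Take the column pairs and spare nodes from $F_J$. For $\ell=1,\dots,L$, take a group of $2^\ell k$ row pairs from $F_{J-\ell}$.

By Lemmas 2 and 8, these choices are possible with high probability. If they are not, we leave $G$ unchanged.

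A row pair $(i,i')$ and a column pair $(u,u')$ form a *cell*. The cell is *active* if the edges between the two pairs are exactly $iu,i'u'$ (state $+1$) or exactly $iu',i'u$ (state $-1$).

Give each row pair a vector $Y\in\mathbb R^k$, equal to $s^{-1/2}$ times the sum of $s$ unused samples. The number $s$ depends only on the group and is specified below. Set the state of the pair's $b$th cell, if active, to $\mathrm{sign}(Y_b)$. Call the resulting graph $G'$.

### 5.3 Analysis of the reduction

**Claim 14** *The graphs $G$ and $G'$ have the same record and the same value of $\mathrm{cut}(\tau)$. In the null case, $(\sigma,G')$ has the law of $(\sigma,G)$.*

**Proof** Changing one state adds $\pm(X+X^T)$ to $A$, where $X=(\mathbf e_i-\mathbf e_{i'})(\mathbf e_u-\mathbf e_{u'})^T$. This matrix annihilates every vector that is constant on both pairs. So the change preserves each step of the procedure. It also preserves $\mathrm{cut}(\tau)$, the set of active cells, and the probability of the graph.

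Given the record, the active cells and all pairs outside them, the states are therefore independent and uniform. In the null case, so are the new states. □

In the planted case, select the first node of column pair $b$ if $\phi_b>0$, and the second otherwise. For a row pair, let
$$\gamma=\sum_{b\text{ active}}(\text{new state}-\text{old state})\,\mathrm{sign}(\phi_b).$$
In passing from $G$ to $G'$, the first node of the row pair gains $\gamma/2$ edges to the selected nodes, and the second loses that many.

Now take at most $k$ row pairs, and from each select the node that gains. Let $S$ consist of all selected nodes and an equal number of spare nodes. Moving $S$ gives a bisection, so by (1),
$$\mathrm{opt}(G')-\mathrm{cut}(\tau)\le\sum_SD_i^*+|\tau_S^TB\tau_S|-\sum_{\text{pairs taken}}|\gamma|.\tag{7}$$
Here $B$ is the matrix of $G$.

**Claim 15** *There are constants $\beta,\rho_0\in(0,1/2)$, depending only on $q$, with the following property. Suppose a group has $R\ge k$ row pairs, and $\rho'=s\rho$ lies in $[k^{-1/2},\rho_0]$. Then in the planted case, with high probability, at least $\beta\rho'R$ of its pairs have $|\gamma|\ge\beta\sqrt{k/\rho'}$. This holds for all groups simultaneously.*

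**Proof** Let $\alpha=q^2(1-q)^2/2$. For any fixed choice of disjoint monochromatic pairs, the cells are active independently, each with probability at least $3\alpha$. There are at most $n^{4R}$ choices, and $k=n^{\Omega(1)}$. By Hoeffding's inequality and a union bound, every choice has at least $2\alpha Rk$ active cells. Hence at least $\alpha R$ row pairs have $\alpha k$ or more active cells.

With high probability $\max|\phi_b|\le k^{-1/3}$, and the sum of any $\alpha k$ of the $|\phi_b|$ is at least $\beta_0\sqrt k$, for a constant $\beta_0>0$. Fix such $G$ and $\phi$, and a row pair with at least $\alpha k$ active cells.

Its vector has the form $Y=g+(\xi'-\langle g,\phi\rangle)\phi$, where $g$ is standard Gaussian and $\xi'$ is an independent normalized sum of $s$ copies of $\xi$. With probability at least $\rho'/8$, exactly one copy of $\xi_0$ is nonzero, that copy is positive, and the Gaussian part of $\xi'$ is positive. In that event $\xi'\ge(2\rho')^{-1/2}$.

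Put $x=(2\rho')^{-1/2}-2$. For small $\rho_0$ we have $0\le x|\phi_b|\le1$. The sum
$$\sum_{b\text{ active}}\mathrm{sign}(g_b+x\phi_b)\,\mathrm{sign}(\phi_b)$$
has mean at least $x\beta_0\sqrt k/2$ and variance at most $k$. It is also nondecreasing in $x$. With probability at least $1/2$, it is within $2\sqrt k$ of its mean and $\langle g,\phi\rangle\le2$.

So, for small $\rho_0$ and $\beta$, the variable $X=\sum_{b\text{ active}}\mathrm{sign}(Y_b)\mathrm{sign}(\phi_b)$ is at least $\beta\sqrt{k/\rho'}$ with probability at least $\rho'/16$. Since $X$ is symmetric and $\gamma$ is a fixed translate of $X$, the same bound holds for $|\gamma|$. The row pairs are independent and $\rho'R\ge\sqrt k$, so the Chernoff bound finishes the proof. □

**Theorem 16** *Assume Hypothesis 13.*

*(i) If $0<c<1/2$ and $\epsilon'>0$, no certifier has gap $n^{(3-c)/2-\epsilon'}$.*

*(ii) If $0<c<1$, no certifier has gap $O(n^{3(1-c)/2})$.*

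**Proof** Given such a certifier, we choose a threshold $H$ for which both its gap and $a^3$ are $o(H)$. We answer "planted" if its output on $G'$ is below $\mathrm{cut}(\tau)-H$.

In the null case this test is correct with high probability, by Claim 14, Lemma 8 and Theorem 9. The certifier is valid on every graph. So it remains to show that in the planted case $\mathrm{opt}(G')<\mathrm{cut}(\tau)-H$ with high probability.

*Part (i).* Use Design I with $\epsilon<\epsilon'$ and $2\epsilon<1/2-c$. Take
$$s=1,\qquad N=\lfloor n/5\rfloor,\qquad\rho=\frac k{n\ln^2n}.$$
Since $\rho k\approx n^{1-c-2\epsilon}$ and $1-c-2\epsilon>1/2$, these parameters are covered by Hypothesis 13.

Claim 15 supplies $t=\Theta(k/\ln^2n)$ row pairs with $|\gamma|\ge\beta\sqrt n\ln n$. By Lemmas 1, 2 and 8(i), the right side of (7) is at most
$$O(kw)+O(tM)+O(k^{3/2}\sqrt{\ln n})-t\beta\sqrt n\ln n=-\Omega(k\sqrt n/\ln n).$$
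So we may take $H=k\sqrt n/\ln^2n\approx n^{(3-c)/2-\epsilon}$.

*Part (ii).* Use Design II. Since $w_J=\Theta(\sqrt k)$, there is a constant $\rho_1\le\rho_0$ with $\beta\sqrt{k/\rho_1}\ge5w_J$. Take $\rho=\rho_14^{-L}$, and take $s=4^{L-\ell}$ in group $\ell$. Then $N=4^Lk$ samples suffice. Both $N/k$ and $1/\rho$ are polylogarithmic, so Hypothesis 13 applies.

In group $\ell$, Claim 15 supplies $t_\ell=\lfloor\beta\rho_12^{-\ell}k\rfloor$ pairs with $|\gamma|\ge5\cdot2^\ell w_J$. This is five times the weight of each of their nodes. Also $\sum t_\ell\le k$.

By Lemma 8(iii), the first two terms on the right of (7) total at most $4\omega(S)+O(a^3)$. The column and spare nodes have total weight $O(a^3)$. Thus the right side of (7) is at most
$$O(a^3)-\sum_{\ell=1}^Lt_\ell\,2^\ell w_J=-\Omega(La^3).$$
So we may take $H=\sqrt L\,a^3$. □

### 5.4 The semidefinite relaxation

The standard relaxation minimizes $\sum_{iu\in E(G)}(1-\langle v_i,v_u\rangle)/2$ over unit vectors with $\sum v_i=0$. Design I also shows that it cannot match Theorem 12.

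**Theorem 17** *Let $0<c<1$ and $\epsilon'>0$. With high probability, the value of the relaxation is at most $\mathrm{opt}(G)-n^{(3-c)/2-\epsilon'}$.*

**Proof** Choose pairs in $G$ as in Design I, with $\epsilon<\epsilon'$ and $k=\lfloor aw/4\rfloor$. We take $v_i=(\tau_i-2y_i)\mathbf e_0+P_i$, where $P_i\perp\mathbf e_0$. The number $y_i$ is fixed by $\|v_i\|=1$ and $0\le\tau_iy_i\le1/2$, so $|y_i|\le\|P_i\|^2$.

The two nodes of each pair receive opposite vectors $P_i$. The first node of column pair $b$ gets $\mathbf e_b$. The first node of a row pair gets
$$\frac\eta M\sum_{b\text{ active}}(\text{state of cell }b)\,\mathbf e_b,$$
where $\eta$ is a small constant. The $y_i$ on side $+$ then sum to $(1+o(1))k$. Pair up the spare nodes, and give them vectors in new orthogonal directions, of a common length chosen to make $\sum y_i=0$. All other $P_i$ are zero.

This solution is feasible. As in (1), its value minus $\mathrm{cut}(\tau)$ is
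$$\sum_i|y_i|D_i^*-y^TBy-\tfrac14\sum_{i,u}B_{iu}\langle P_i,P_u\rangle.$$
The first term is $O(kw+\eta^2kn/M)$. The part of $y$ on row nodes has norm $\lesssim k/\sqrt n$, so $|y^TBy|\lesssim k^{3/2}$ by Lemma 1.

In the last sum, terms among column and spare nodes total $\lesssim k^{3/2}$ in absolute value, and terms among row nodes total $O(\eta^2kn/M)$. Each active cell contributes $4\eta/M$. There are $\Omega(kn)$ active cells, by the proof of Claim 15.

For small $\eta$, the value is therefore at most $\mathrm{cut}(\tau)-\Omega(kn/M)$, where $kn/M\approx n^{(3-c)/2-\epsilon}$. By Theorem 9, $\mathrm{cut}(\tau)-\mathrm{opt}(G)\lesssim a^3$, which is of smaller order. □

## 6 Future Work

Our bounds do not match at $c=1/2$, and we have not studied $c\ge1$. It would be interesting to describe the window around $c=1/2$ in which the gap falls by a factor of about $\sqrt n$.

We have treated two colors and constant edge density. With $l$ colors, the threshold $\mu$ would become a vector of $l$ prices, and the reference procedure would need a new ranking rule.

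Theorem 16 concerns algorithms that prove their answers. It leaves open whether an algorithm with no such obligation can find an exact minimum bisection in polynomial time when $c<1$.
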